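# Exact Support Recovery at the Full-Sample Threshold via Signed Subagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery by voting among Lasso fits, each computed on $N\ll n$ observations. We first show that weighted maximum-contrast subagging misses coefficients smaller than $\sigma/\sqrt N$, however large $n$ is. We then prove that, for independent Gaussian features, signed votes over overlapping subsamples recover the support exactly down to $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. This is the information-theoretic threshold of the whole sample, including its constant. The subsample size may be polylogarithmic and smaller than the sparsity $s$, so that restricted eigenvalue conditions fail on every subsample. The result extends to correlated designs with known covariance. For ordinary, unsigned selection frequencies we find a phase transition: up to logarithmic factors in $N$, they attain the same threshold if and only if $N$ exceeds $\sqrt n$.

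## 1. Introduction

We observe

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

where the rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\varepsilon$. Unless stated otherwise, $\Sigma=I_p$. The goal is to find $S=\operatorname{supp}(\beta^*)$, of size $s\ge1$, when the Lasso can be run on only $N\ll n$ rows at a time.

Bradic [5] proposed weighted maximum-contrast subagging for this task. The main result of that paper, Theorem 3, asserts that $P(S\subseteq\hat S)\to1$ and $E|\hat S\cap S^c|\to0$. It assumes a restricted eigenvalue condition on every subsample and exchangeable selection of the null variables. It does not specify how large $\beta_{\min}=\min_{j\in S}|\beta_j^*|$ must be. With unrestricted access to the data, the critical size is known to be

$$\beta_{\rm crit}=\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}$$

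(see [9] for regression and [6] for the sequence model). We ask whether votes from small subsamples can reach it.

Stability selection [15, 19] and the Bolasso [1] use resamples of size comparable to $n$. Error bounds for smaller subsamples appear in [3] and, recently, in [20]. They hold for any base selector, but are uninformative when signal and null variables are selected rarely and with nearly equal probability, as happens at $\beta_{\rm crit}$. Median selection [23] relies on the individual fits being mostly correct.

Fonseca and Nadler [8] let debiased Lassos vote, and they recover signals that single fits miss. They require $N\gtrsim s\log p$, and they note that the signal level guaranteed for their sparsest votes remains far above the centralized one. Averaging entire debiased vectors [2, 14] reaches the order $\sigma\sqrt{\log p/n}$ and allows unknown covariance, but those guarantees need $N\gtrsim s\sqrt{n\log p}$.

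We make three contributions.

1. The estimator of [5] needs $\beta_{\min}>\sigma/\sqrt N$ (Theorem 1).
2. Signed subagging of plain Lasso fits recovers $S$ exactly at $(1+\delta)\beta_{\rm crit}$, whereas every method fails at $(1-\delta)\beta_{\rm crit}$ (Theorem 2). This holds for polylogarithmic $N$, including $N<s$, and for the penalty level used in [5].
3. Unsigned frequencies reach $\beta_{\rm crit}$ for $N$ above $\sqrt n$ and fail to do so below it (Theorem 3).

To our knowledge, the sharp threshold has not previously been attained by voting among Lasso fits with $N=o(n)$.

We write $M=n/N$ and $\ell=\log(np)$. The $j$th column of the design is $x_j$, and $\varphi,\Phi$ are the standard normal density and distribution function. For vectors, $\|\cdot\|$ is the Euclidean norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C>0$ may change from line to line, and limits are taken as $n,p\to\infty$.

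Section 2 treats the estimator of [5], and Section 3 defines ours. Section 4 states the main results, and Section 5 gives the main tool. Section 6 bounds the number of fits. Proofs are in the Appendix.

## 2. Inefficiency of Intersecting Blocks

The estimator of [5] splits the sample into $M$ blocks. In each block it takes the union of the supports of $K$ Lasso fits, whose positive random weights are independent of the data. It then intersects these unions over the blocks. This is repeated for $B$ random partitions. For the thresholds $\tau>(2+\sqrt B)/(2+2\sqrt B)$ of its Theorem 3, a variable enters the final set $\hat S_\tau$ only if it survives more than half of the partitions.

**Theorem 1.** *Suppose that $KN\le(p-s)/4$ and $0<|\beta_j^*|\le\sigma/\sqrt N$. For every penalty level, weight distribution and $B$,*

$$P(j\in\hat S_\tau)\le2(3/4)^M.$$

Adding blocks therefore makes a weak signal harder to retain. Such a signal only tilts the selection probabilities slightly, and an efficient procedure has to measure this tilt.

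## 3. Signed Subagging

For a set $I$ of $N$ rows, let

$$\hat\beta^I\in\arg\min_\beta\Big\{\frac1{2N}\|Y_I-X_I\beta\|^2+\lambda\|\beta\|_1\Big\},\qquad u(I)=\frac{Y_I-X_I\hat\beta^I}{N\lambda}.$$

This is the sub-Lasso of [5] with equal weights. Given $\nu\in(0,1]$, the vote of $I$ on variable $j$ is

$$v_j(I)=\operatorname{sign}\big(x_{I,j}^Tu(I)\big)\,\mathbf 1\{|x_{I,j}^Tu(I)|\ge\nu\}.$$

The principal case is $\nu=1$, where $v_j(I)=\operatorname{sign}(\hat\beta^I_j)$ almost surely. A smaller $\nu$ also counts variables that did not enter the model, which reduces the number of fits needed.

Draw $I_1,\dots,I_B$ independently and uniformly among the sets of size $N$, and put

$$\hat\pi_j=\frac1B\sum_{b=1}^Bv_j(I_b),\qquad \hat\omega=\frac{\operatorname{median}_j|\hat\pi_j|}{\Phi^{-1}(3/4)}.$$

For a fixed $\delta\in(0,1)$, our estimator is

$$\hat S=\big\{j:|\hat\pi_j|>(1+\delta/2)\,\hat\omega\sqrt{2\log p}\big\}.\tag{2}$$

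The cutoff uses neither $s$ nor $\sigma$. Summing signs was also proposed in [8], for debiased fits on disjoint blocks.

### 3.1. Correlated designs

Suppose that $\Sigma\succeq\zeta^2I$ is known. Set aside $N$ rows and compute on them a pilot Lasso $\tilde\beta$ with penalty $C\sigma\sqrt{\ell/N}$, where $C$ is large. On the remaining rows, apply (2) to

$$\tilde X=\zeta X\Sigma^{-1}+\Xi\,(I-\zeta^2\Sigma^{-1})^{1/2},\qquad \tilde Y=Y-(X-\zeta\tilde X)\tilde\beta,\tag{3}$$

where $\Xi$ is an independent standard Gaussian matrix. This use of a known Gaussian design law is in the spirit of model-X knockoffs [7].

## 4. Theoretical Properties

**Condition 1.** For a fixed constant $A$:

- (a) $\min(N,M)\ge\ell^{11}$, $p\ge4N$ and $s=o(p)$;
- (b) $s_*:=\sum_j\min\{1,N\ell\beta_j^{*2}/\sigma^2\}=o(N/\ell)$;
- (c) $0<\lambda\le A\sigma\sqrt{\ell/N}$.

Part (b) holds whenever $s\ell=o(N)$. More generally, it allows $o(N/\ell)$ coefficients of arbitrary size together with $o(n/\ell^3)$ coefficients of order $\beta_{\rm crit}$. In particular, $s$ may far exceed $N$. Part (c) covers the usual subsample penalty, the choice $\lambda\asymp\sigma\sqrt{\log p/n}$ of [5], and every smaller penalty.

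Let $\theta=P(v_l(I)\ne0)$ for $l\notin S$. By symmetry, it does not depend on $l$.

**Theorem 2.** *Assume Condition 1.*

*(i) If $B\ge M\ell^3/\theta$ and $\beta_{\min}\ge(1+\delta)\beta_{\rm crit}$, then*

$$P\big(\hat S=S,\ \operatorname{sign}\hat\pi_j=\operatorname{sign}\beta_j^*\text{ for all }j\in S\big)\to1,\qquad E|\hat S\cap S^c|\to0.$$

*(ii) Let $S$ be uniform among the sets of size $s$, and let $\beta_j^*=(1-\delta)\beta_{\rm crit}$ on $S$. Then every estimator based on the whole sample recovers $S$ with probability tending to zero.*

Part (ii) is the classical converse, included to certify the constant. Compared with Theorem 1, part (i) lowers the required signal by a factor of order $\sqrt{M/\log p}$.

**Corollary 1.** *Let $\Sigma$ be known, with bounded diagonal and $\Sigma\succeq\zeta^2I$ for a fixed $\zeta>0$. Assume Condition 1 with $s\ell=o(N)$. Let $B\ge M\ell^3/\theta$, where $\theta$ refers to the data (3). If $\beta_{\min}\ge(1+\delta)\beta_{\rm crit}/\zeta$, the procedure of Section 3.1 recovers the signed support with probability tending to one.*

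No exchangeability or irrepresentable condition is imposed on $\Sigma$. The case $\Sigma=\zeta^2I$ shows that the constant is optimal over this class.

We now return to $\Sigma=I$ and discard the signs. Take $\nu=1$ and let $\hat\Pi_j=B^{-1}\sum_b|v_j(I_b)|$ be the ordinary selection frequency. Some cutoff on these frequencies recovers $S$ precisely on the event

$$\mathcal R=\Big\{\min_{j\in S}\hat\Pi_j>\max_{l\notin S}\hat\Pi_l\Big\}.$$

**Theorem 3.** *There is an absolute constant $\Gamma$ with the following property. Assume Condition 1(c), $\min(M,p/N,N/s)\ge\ell^\Gamma$ and $B\ge M^2\ell^\Gamma/\theta$.*

*(i) If $N\ge\sqrt n\,\ell^\Gamma$ and $\beta_{\min}\ge(1+\delta)\beta_{\rm crit}$, then $P(\mathcal R)\to1$.*

*(ii) If $N\le\sqrt n\,\ell^{-\Gamma}$ and $\beta_{\min}\le\sigma\ell/\sqrt n$, then $P(\mathcal R)\to0$.*

In the parametrization $N=n^\gamma$ of [5], the transition occurs at $\gamma=1/2$. The reason is that a critical signal changes its unsigned frequency by a relative amount of about $1/M$, while the squared entries of its column cause relative fluctuations of about $n^{-1/2}$. Signed votes carry a relative signal of about $M^{-1/2}$.

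## 5. Approximation of Vote Frequencies

Let $Z$ be an $n\times d$ standard Gaussian matrix. For a function $h$ on $\mathbb R^{N\times d}$, put

$$U(h)=\binom nN^{-1}\sum_{|I|=N}h(Z_I).$$

Call $h$ *invariant* if $h(Oz)=h(z)$ for every orthogonal $N\times N$ matrix $O$. Lasso votes are invariant functions of $(X_I,\varepsilon_I/\sigma)$.

Write $h_r$ for the component of degree $r$ in the Hermite expansion of $h$, and $h_{\ge r}$ for the sum of the components of degree at least $r$. For invariant $h$, each $h_r$ is invariant and the odd ones vanish.

**Theorem 4.** *Let $L\ge2$ and $\Delta=1/M+L/N$. Suppose that $L^4\Delta$ is below a small absolute constant. Let $h$ be invariant and $k\in\{1,2,3\}$.*

*(a) If $h=h_{2k}$, then with probability at least $1-e^{-L}$,*

$$|U(h)|\le CL^k\Delta^{(k-1)/2}M^{-1/2}\|h\|_2.$$

*(b) If $|h|\le1$ and $\eta\ge\max(E|h|,e^{-L})$, then $\|h_{2k}\|_2\le e\eta L^k$, and with probability at least $1-2e^{-L}$,*

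$$|U(h_{\ge2k})|\le C\eta L^{2k}\Delta^{(k-1)/2}M^{-1/2}.$$

For general bounded kernels, Ritzwoller and Syrgkanis [18] obtain a linearization error of order $1/M$, up to logarithms. Here we need the extra factor $\eta$, because votes may be polynomially rare in $p$.

## 6. Implementation

The following bounds make the required number of fits explicit.

**Proposition 1.** *Assume Condition 1. Then $\theta\ge(np)^{-C}$. If $\lambda\le\sigma/(10\sqrt N)$, then $\theta\ge cN/(p\ell)$. If $\nu\le\ell^{-1/2}$, then $\theta\ge c$.*

With signed supports and the penalty of [5], Theorem 2 thus applies for $B\ge M(p/N)\ell^5$. With $\nu=\ell^{-1/2}$ it applies for $B\ge M\ell^4$, which amounts to $\ell^4$ passes through the data. All fits can run in parallel.

## 7. Discussion

For independent Gaussian features, restricting each Lasso fit to a very small subsample costs nothing in the exact recovery threshold, provided that signs are kept and enough subsamples are drawn. Our proofs use Gaussian rows with identity or known covariance. They do not cover unknown covariance or the general fixed designs in which [5] is phrased. The powers of $\ell$ have not been optimized, so the results are asymptotic rather than practical guidance on sample sizes.

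## Appendix: Detailed Proofs

We use Gaussian hypercontractivity [12]: a polynomial $Q$ of degree $r$ satisfies $\|Q\|_q\le(q-1)^{r/2}\|Q\|_2$ for $q\ge2$. We also use that, for $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [22].

### A. Proof of Theorem 4

We first show that, for every integer $1\le k\le5L$ and every invariant $h=h_{\ge2k}$,

$$EU(h)^2\le C(C\Delta)^{k-1}M^{-1}\|h\|_2^2.\tag{4}$$

Components of different degrees have orthogonal U-statistics. So we may assume that $h$ has unit norm and a single degree $r\ge2k$. Identify $h$ with a unit symmetric tensor $f\in(\mathbb R^N\otimes\mathbb R^d)^{\otimes r}$. For a projection $P$ of $\mathbb R^N$, conditioning $h(z)$ on $Pz$ maps $f$ to $P^{\otimes r}f$. Hence, if $|I\cap J|=m$,

$$Eh(Z_I)h(Z_J)=\|P^{\otimes r}f\|^2=:\alpha_m.$$

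By invariance, $P$ may be any projection of rank $m$. Taking $P,P'$ independent and uniformly distributed gives

$$\alpha_m^2=\langle f,EP^{\otimes r}f\rangle^2\le E\langle P^{\otimes r}f,P'^{\otimes r}f\rangle\le\alpha_mE\|PP'\|_{\rm op}^r.$$

Using $1/4$-nets of the two unit spheres and the spherical cap bound, the probability that $\|PP'\|_{\rm op}>2t$ is at most $2\cdot81^me^{-Nt^2/2}$. Therefore

$$\alpha_m\le E\|PP'\|_{\rm op}^{2k}\le\{C(m+k)/N\}^k,\qquad\text{and}\qquad\alpha_0=0.$$

For independent uniform $I,J$, the overlap $m$ is hypergeometric with mean $\mu=N^2/n$. Its size-biased version is $1+m'$, where $m'$ is hypergeometric with mean at most $\mu$. Hypergeometric moments are dominated by binomial ones [11], so

$$E[(m+k)^k\mathbf 1\{m\ge1\}]\le(k+1)\mu\,E(m'+1+k)^{k-1}\le C^k\mu(\mu+k)^{k-1}.$$

This proves (4). Part (a) follows from hypercontractivity and Markov's inequality for the $L$th moment.

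For (b) we use the standard level-$k$ argument [16]. For every $i\ge1$,

$$\|h_{2i}\|_2^2=E[hh_{2i}]\le\eta^{1-1/L}L^i\|h_{2i}\|_2,$$

so $\|h_{2i}\|_2\le e\eta L^i$. Put $i_0=\lceil2L\rceil+3$. For $k\le i<i_0$, (4) and hypercontractivity give

$$\|U(h_{2i})\|_L\le C\eta L^{2i}(C\Delta)^{(i-1)/2}M^{-1/2}.$$

These bounds decrease geometrically, and Markov's inequality handles the sum. Finally, (4) gives

$$\|U(h_{\ge2i_0})\|_2\le Ce^{-2L}\Delta^{(k-1)/2}M^{-1/2}.$$

Since $e^{-2L}\le\eta e^{-L}$, Chebyshev's inequality handles this remainder. ∎

### B. Preliminary Lemmas

Assume Condition 1, rescale so that $\sigma=1$, and write $\beta=\beta^*$. Unless stated otherwise, $(X,y,\varepsilon)$ now denotes one subsample, and $l$ denotes a null index. Put

$$b_j=\sqrt N|\beta_j|,\quad\theta_j=E|v_j|,\quad\sigma_j=(1+\beta_j^2)^{1/2},\quad e_j=(\varepsilon+\beta_jx_j)/\sigma_j.$$

By Lasso duality, $u$ is the Euclidean projection of $y/(N\lambda)$ onto $\{u:|x_k^Tu|\le1\text{ for all }k\}$. Let $u^j$ be the projection with constraint $j$ removed, and put

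$$\hat u^j=u^j/\|u^j\|,\qquad t_j=\nu/\|u^j\|,\qquad g_j=2\Phi(-t_j).$$

These are functions of $(X_{-j},e_j)$. Leaving out one variable is a familiar device; see, for example, [13].

**Lemma 1.** *We have $u=u^j$ unless $|x_j^Tu^j|>1$, and always*

$$v_j=\operatorname{sign}(x_j^Tu^j)\,\mathbf 1\{|x_j^Tu^j|\ge\nu\}.$$

*Given $(X_{-j},e_j)$, the vote $v_j$ has the law of*

$$\operatorname{sign}(G+\mu_j)\,\mathbf 1\{|G+\mu_j|\ge\sigma_jt_j\},\qquad G\sim\mathcal N(0,1),\quad\mu_j=\beta_je_j^T\hat u^j.$$

*Proof.* If $|x_j^Tu^j|\le1$, then $u^j$ is feasible and equals $u$. If $x_j^Tu^j>1$, then $x_j^Tu=1$. Otherwise a small move from $u$ towards $u^j$ would stay feasible and get closer to $y/(N\lambda)$. The negative case is symmetric. Finally, the conditional law of $x_j$ is $\mathcal N(\beta_je_j/\sigma_j,\sigma_j^{-2}I)$. ∎

If $|x_j^Tu^j|<1$, the KKT conditions force $\hat\beta_j=0$. If $|x_j^Tu^j|>1$, then $u\ne u^j$ and so $\hat\beta_j\ne0$. This justifies $v_j=\operatorname{sign}\hat\beta_j$ for $\nu=1$.

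The next lemma shows that the dual vector stays aligned with the noise, however small $\lambda$ is.

**Lemma 2.** *For every fixed $D$ there is $c>0$ such that, for each $j$, with probability at least $1-e^{-D\ell}$,*

$$\|e_j\|\le2\sqrt N,\qquad e_j^Tu^j\ge c\sqrt{N/\ell},\qquad c/(2\sqrt\ell)\le\|u^j\|\le3.$$

*Proof.* Write $e=e_j$, and let $H=\{k\ne j:\ell b_k^2>1\}$. Then $|H|\le s_*$ and

$$y=X_H\beta_H+r+\sigma_je,$$

where the entries of $r$ are i.i.d. centered Gaussians of variance at most $s_*/(N\ell)$. Let $P_\perp$ project onto the orthogonal complement of the columns of $X_H$. For $\varrho=c_0/\sqrt\ell$, define

$$u_H=X_H(X_H^TX_H)^{-1}\operatorname{sign}\beta_H,\qquad u_0=u_H+\varrho P_\perp e/\|P_\perp e\|.$$

Outside an event of probability $Ce^{-cN}$,

$$\|u_H\|\le2\sqrt{s_*/N}=o(\varrho),\quad\|r\|=o(\varrho\sqrt N),\quad\sqrt N/2\le\|P_\perp e\|\le\|e\|\le2\sqrt N,$$

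and the least singular value of $X_{-j}^T$ is at least $\sqrt p/3$. The last fact gives $\|u^j\|\le3$.

The vector $u_0$ satisfies the constraints in $H$ with equality. It is independent of the other columns of $X_{-j}$, and $\|u_0\|\le2\varrho$. So it is feasible for the reduced problem, except with probability $2p\exp\{-\ell/(8c_0^2)\}$. When it is feasible, the projection inequality gives

$$y^T(u^j-u_0)\ge N\lambda\,(u^j)^T(u^j-u_0)\ge-N\lambda\varrho^2.$$

Moreover, $(X_H\beta_H)^T(u^j-u_0)=\beta_H^TX_H^Tu^j-\|\beta_H\|_1\le0$. Since $\sigma_j\ge1$,

$$e^Tu^j\ge e^Tu_0-4\|r\|-N\lambda\varrho^2\ge\varrho\sqrt N\,\{1/2-o(1)-Ac_0\}.$$

Choose $c_0$ small in terms of $A$ and $D$. The lower bound on $\|u^j\|$ follows from Cauchy–Schwarz. ∎

**Convention.** Lemma 2 with $D=1$ gives $\theta=Eg_l\ge e^{-D_0\ell}$ for a constant $D_0$. Now fix $D$ much larger than $D_0$. All integrands below have second moments polynomial in $np$. By Cauchy–Schwarz, the exceptional event of Lemma 2 contributes at most $\theta(np)^{-5}$ to their expectations. We omit such terms.

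We repeatedly use Hölder's inequality in the following form. If $|h|\le1$ and $E|h|\le\eta$ with $\eta\ge e^{-C\ell}$, then

$$E|hQ|\le C\eta\|Q\|_\ell.\tag{5}$$

Let $P^j$ denote the model with $\beta_j$ replaced by zero, and $E^j$ its expectation. On $N$ rows,

$$\Lambda=dP^j/dP=\exp\{-\beta_jx_j^T\varepsilon-\beta_j^2\|x_j\|^2/2\}.$$

**Lemma 3.** *Let $b=b_j\le\ell^{-1/2}$.*

*(a) We have $\|\Lambda\|_{6\ell}\le C$ and $\|\log\Lambda\|_{6\ell}+\|\Lambda-1\|_{2\ell}\le Cb\sqrt\ell$. The same holds for $1/\Lambda$ under $P^j$.*

*(b) Both $\theta_j$ and $E^j|v_l|$ equal $\theta\{1+O(b\sqrt\ell)\}$.*

*(c) Let $h(X,y)$ be invariant and as in (5). Its degree-two components under $P$ and $P^j$, each viewed as a polynomial in design and noise, differ by at most $C\eta b\ell^{3/2}$ in $L^2$.*

*Proof.* For (a), use the identity $E\Lambda^q=\{1-(q^2-q)\beta_j^2\}^{-N/2}$, the bound $\|x_j^T\varepsilon\|_q\le C\sqrt{qN}$ for $q\le N$, and $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$. The computation under $P^j$ is identical. Part (b) follows from (a) and (5), since $E^j|v_j|=E^j|v_l|$.

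For (c), note that an invariant Hermite polynomial of degree two and unit norm has the form

$$Q(X,\varepsilon)=\sum_{i\le N}(Z_i^TFZ_i-\operatorname{tr}F),\qquad\|F\|_{\rm Frob}=(2N)^{-1/2},$$

where $Z_i$ are the rows of $(X,\varepsilon)$. The two coefficients of $h$ along $Q$ differ by

$$E\big[h\{\Lambda Q(X,\varepsilon+\beta_jx_j)-Q(X,\varepsilon)\}\big].$$

The substitution changes $F$ by at most $3|\beta_j|\|F\|_{\rm Frob}$ in nuclear norm, so it changes $Q$ by at most $Cb$ in $L^{2\ell}$. Also $\|Q\|_{2\ell}\le2\ell$. Now apply (a) and (5). ∎

### C. Proof of Theorem 1

Condition on the partitions and the weights. Almost surely, each fit is unique and selects at most $N$ variables [21]. If $\beta_j^*$ is replaced by zero, then $j$ is exchangeable with the $p-s$ nulls. In that model a block selects $j$ with probability at most $KN/(p-s)\le1/4$.

The Kullback–Leibler divergence between the two laws of a block is $N\beta_j^{*2}/(2\sigma^2)\le1/2$. By Pinsker's inequality, the true selection probability is at most $3/4$. The blocks of one partition are independent, so $j$ survives it with probability at most $(3/4)^M$. Markov's inequality for the fraction of partitions survived finishes the proof. ∎

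### D. Proof of Theorem 2

We apply Theorem 4 with $L$ a large constant multiple of $\ell$, so that $\Delta\le C\ell^{-10}$. The bounds in D.1–D.3 then hold for all indices simultaneously, outside an event of probability $O((np)^{-2})$.

Put $\bar\theta_j=\max(\theta_j,\theta)$. Theorem 4(b) gives $U(|v_j|)\le2\bar\theta_j$. Bernstein's inequality, applied conditionally on the data, then gives

$$|\hat\pi_j-U(v_j)|\le C\Big(\sqrt{\bar\theta_j\ell/B}+\ell/B\Big)\le\frac{C\bar\theta_j}{\ell\sqrt M}.\tag{6}$$

**D.1. Null variables.** The vote $v_l$ is odd in $x_l$ and even in every other null column. Hence $Ev_l=0$ and

$$(v_l)_2=N^{-1/2}x_l^T\Big(a_0\varepsilon+\sum_{k\in S}a_kx_k\Big),\tag{7}$$

with coefficients that do not depend on $l$.

Let $R=\min\{2\varphi(t_l)/\|u^l\|,C\sqrt\ell\}$, where the cap is inactive on the event of Lemma 2. Put $w=ER$. Since $E[v_lx_l\mid X_{-l},\varepsilon]=2\varphi(t_l)\hat u^l$,

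$$a_0=N^{-1/2}E[R\,\varepsilon^Tu^l],\qquad a_k=N^{-1/2}E[R\,x_k^Tu^l].$$

Lemma 2 and the bound $\Phi(-t)\le C\varphi(t)$ give $w\ge c\theta$. Together with Theorem 4(b), we obtain

$$c\theta/\sqrt\ell\le c'w/\sqrt\ell\le a_0\le C\theta\ell.\tag{8}$$

Feasibility gives $|x_k^Tu^l|\le1$. The statistic $R\,x_k^Tu^l$ is odd in $x_k$ for fixed $y$, so it has mean zero under $P^k$. Lemma 3(a) and (5) therefore give

$$|a_k|\le CwN^{-1/2}\min(1,b_k\sqrt\ell),\qquad\sum_{k\in S}a_k^2\le Cw^2s_*/N=o(a_0^2).$$

Put $\omega=a_0/\sqrt M$. The U-statistic of (7) is the same inner product over all $n$ rows, with factor $\sqrt N/n$ in place of $N^{-1/2}$. It therefore equals $(1+o(1))\omega G_l$, where the $G_l$ are i.i.d. standard normal given the full-sample noise and signal columns. By Theorem 4(b) and (8),

$$|U((v_l)_{\ge4})|\le C\theta\ell^4\sqrt{\Delta/M}\le C\omega/\sqrt\ell.$$

Combining this with (6), we have uniformly in $l$

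$$\hat\pi_l/\omega=(1+o(1))G_l+o(1).\tag{9}$$

**D.2. Weak signals.** Suppose that $0<b=b_j\le\ell^3/\sqrt M$. By Lemma 3(b), $\theta_j\sim\theta$.

Under $P^j$ the indices $j$ and $l$ are exchangeable. Apply Lemma 3(c) to both $v_j$ and $v_l$. It follows that $(v_j)_2$ equals (7) with $x_j$ and $x_l$ interchanged, up to an $L^2$ error of $C\theta b\ell^{3/2}$.

The U-statistic of the interchanged polynomial is $(1+o(1))\omega G_j$, with $G_j$ standard normal. By Theorem 4(a) and (8), the U-statistic of the error is at most

$$C\theta b\ell^{5/2}/\sqrt M=o(a_0b).$$

To find the mean, expand $\Lambda$ to first order and use Lemma 3(a) and (5):

$$0=E^jv_j=E[v_j\Lambda]=Ev_j-\beta_jE[v_jx_j^T\varepsilon]+O(\theta b^2\ell).$$

The description of $(v_j)_2$ now gives

$$Ev_j=a_0\sqrt N\beta_j+O(\theta b^2\ell^{3/2})=(1+o(1))a_0\sqrt N\beta_j,$$

because $b\ell^2\le\ell^{-1/2}$. Higher degrees and sampling error are bounded as in D.1. Thus, uniformly over weak signals,

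$$\hat\pi_j/\omega=(1+o(1))\sqrt n\beta_j+(1+o(1))G_j+o(1).\tag{10}$$

**D.3. Strong signals.** Suppose that $b_j>\ell^3/\sqrt M$. By symmetry, take $\beta_j>0$.

We first show that $\theta_j\ge c\theta$. On the event of Lemma 2, $e_j^Tu^j\ge1$. Since $\sigma_j-1\le\beta_j$, we get $\mu_j-\sigma_jt_j\ge-t_j$. Lemma 1 then gives $\theta_j\ge Eg_j/2$.

Let $g=2\Phi(-\nu/\|u\|)$. It equals $g_j$ whenever $v_j=0$, so $Eg\le Eg_j+\theta_j\le3\theta_j$. On the other hand, $\|u^l\|\le3$ gives

$$Eg\ge E[g_l\mathbf 1\{|x_l^Tu^l|\le1\}]\ge\{2\Phi(1/3)-1\}\theta.$$

This proves the claim.

For $\mu,t\ge0$, the monotone likelihood ratio property gives

$$\frac{P(G+\mu\ge t)}{P(G+\mu\le-t)}\ge\frac{\Phi(\mu)}{\Phi(-\mu)}.$$

So the conditional mean of $v_j$ is at least $2\Phi(\mu_j)-1$ times that of $|v_j|$. By Lemma 2, $\mu_j\ge cb_j/\sqrt\ell$. Hence

$$Ev_j\ge c\theta_j\min(1,b_j/\sqrt\ell)\ge c\theta_j\ell^{5/2}/\sqrt M.$$

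By Theorem 4(b) and (6), $|\hat\pi_j-Ev_j|\le C\theta_j\ell^2/\sqrt M$. With (8), we conclude that

$$\operatorname{sign}(\beta_j)\,\hat\pi_j/\omega\ge c\ell^{3/2}.\tag{11}$$

**D.4. Conclusion of part (i).** By (9) and $s=o(p)$, the ratio $\hat\omega/\omega$ lies in any fixed neighborhood of one with probability $1-o(1/p)$. Hence

$$E|\hat S\cap S^c|\le o(1)+2p\,\Phi(-\sqrt{2\log p})\to0.$$

By a union bound, the maximum of $|G_j|$ over weak signals is at most $\sqrt{2\log s}+O_P(1)$. So (10) and (11) give

$$\min_{j\in S}\operatorname{sign}(\beta_j)\,\hat\pi_j/\omega\ge(1+\delta-o_P(1))\sqrt{2\log p}.$$

This exceeds the cutoff in (2) with probability tending to one.

**D.5. Part (ii).** In this paragraph all vectors have length $n$. Put $a=(1-\delta)\beta_{\rm crit}$. The Bayes rule minimizes the residual sum of squares over supports of size $s$, with all coefficients equal to $a$.

Let $j$ minimize $x_j^T\varepsilon$ over $S$, and let $l$ maximize $x_l^T\varepsilon$ over $S^c$. The maximum of $k$ independent standard normals is $\sqrt{2\log k}+O_P(1)$. Therefore

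$$(x_l-x_j)^T\varepsilon=(1+o_P(1))\,n\beta_{\rm crit}.$$

Also, $\|x_j-x_l\|^2=(2+o_P(1))n$ uniformly over pairs of columns. Exchanging $j$ for $l$ thus changes the residual sum of squares by $2an\beta_{\rm crit}(-\delta+o_P(1))$. This is negative with probability tending to one, so the Bayes rule fails. ∎

### E. Proof of Theorem 3

For $\Gamma\ge11$, Condition 1 holds. Write $x\prec y$ if $|x|\le C\ell^{C'}y$ for an absolute exponent $C'$ that does not depend on $\Gamma$. We choose $\Gamma$ last.

Put $f_j=|v_j|$. The first bound in (6), applied to $f_j$, gives

$$|\hat\Pi_j-U(f_j)|\le C\bar\theta_j\ell^{(1-\Gamma)/2}/M.$$

This is negligible in every comparison below.

By the ε-net theorem [10], outside an event of probability $e^{-N}$, every half-space of Gaussian measure above $CN\ell/p$ contains a column of $X_{-j}$. The half-space $\{x:x^Tu^j>1\}$ contains none. Add this exceptional event to that of Lemma 2. Since $u^j=u^l$ when $f_j=f_l=0$, we then have

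$$g_j\le\vartheta:=CN\ell/p,\qquad t_j\ge2,\qquad|g_j-g_l|\le\vartheta(f_j+f_l).\tag{12}$$

**E.1. Two null variables.** Let $j,l$ both be null, and put $h=f_j-f_l$. Write $x=x_j$, $\hat u=\hat u^j$ and $\psi=t_j\varphi(t_j)$. Then $c\theta\le E\psi\le C\ell\theta$, and

$$E[f_j(xx^T-I)\mid X_{-j},\varepsilon]=2\psi\,\hat u\hat u^T.\tag{13}$$

The function $h$ is even in each null column and antisymmetric in $(j,l)$. So $Eh=0$ and

$$h_2=\frac{\kappa'}N(\|x_j\|^2-\|x_l\|^2),\qquad\kappa'=\tfrac12E[h(\|x_j\|^2-N)].$$

We have $|\kappa'|\le C\ell\theta$. For the $f_j$ term, use (13). For the $f_l$ term, apply Bessel's inequality to $(f_l)_2$ and the $p-s-1\ge N$ other null columns, which are exchangeable.

Next consider $(f_j-g_j)_4$. Orthogonally invariant tensors of order four are spanned by the three pairings. The function $f_j-g_j$ is even in $x$ and conditionally centered. Let $z_a,z_b$ range over $\varepsilon$ and the columns other than $x$. Then $(f_j-g_j)_4$ lies in the span of

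$$Q_{ab}=\langle xx^T-I,\ z_az_b^T-\delta_{ab}I\rangle,\qquad Q'_{ab}=(\|x\|^2-N)(z_a^Tz_b-N\delta_{ab}),$$

and $Q''=(\|x\|^4)_4$. All these polynomials have norm of order $N$. Indexed by unordered pairs, they are mutually orthogonal, except that $Q_{ab}$ and $Q'_{ab}$ have correlation $O(1/N)$.

By (13), the inner product of $f_j-g_j$ with $Q_{ab}$ is

$$2E\big[\psi\{(z_a^T\hat u)(z_b^T\hat u)-\delta_{ab}\}\big].$$

Lemma 2 gives $|\varepsilon^T\hat u|\le2\sqrt N$ and $|x_k^T\hat u|\le C\sqrt\ell$ for $k\ne j$. We bound the inner products in turn.

- For $Q_{ab}$ with the noise and one signal column, each is $\prec\theta\sqrt N$. With two signal columns, each is $\prec\theta$.
- If $a$ is null and $b\ne a$, the inner product vanishes by parity.
- If $a=b$ is null, it is $\prec\theta\sqrt{N/p}$. To see this, average over the nulls and use $\|\sum_a(x_ax_a^T-I)\|_{\rm op}\le C\sqrt{pN}$, which fails with probability at most $e^{-N}$.
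- For $Q'_{ab}$ the inner product is $2E[\psi(z_a^Tz_b-N\delta_{ab})]$. Their squares sum to at most $CN\|\psi_2\|_2^2\prec N\theta^2$, by Theorem 4(b).
- For $Q''$ it is $E[f_jH_4(x^T\hat u)]\prec\theta$ by (5), where $H_4$ is the fourth Hermite polynomial.

These squared inner products sum to $\prec\theta^2sN$. The only remaining polynomial is

$$W_j=Q_{\varepsilon\varepsilon}=(x_j^T\varepsilon)^2-\|x_j\|^2-\|\varepsilon\|^2+N,\qquad\|W_j\|_2^2=2N(N+1).$$

By (12) and Theorem 4(b), $\|(g_j-g_l)_4\|_2\prec\theta N/p$. Consequently,

$$\Big\|h_4-\frac\kappa N(W_j-W_l)\Big\|_2\prec\theta\Big(\sqrt{\frac sN}+\frac Np\Big),\qquad\kappa=\frac{E[\psi\{(\varepsilon^T\hat u)^2-1\}]}{N+1}.\tag{14}$$

Lemma 2 gives $c\theta/\ell\le\kappa\le C\ell\theta$.

Let $\rho=(N-1)/(n-1)$. On the full sample, define

$$T_j=\frac{x_j^T\varepsilon}{\sqrt n},\qquad V_j=\frac1{\sqrt n}\sum_{i\le n}(x_{ij}^2-1)\{\kappa'-\kappa+\kappa(1-\rho)\varepsilon_i^2\}.$$

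To compute $U(W_j)$, write

$$W_j=\sum_{i\ne i'}x_{ij}\varepsilon_ix_{i'j}\varepsilon_{i'}+\sum_i(x_{ij}^2-1)(\varepsilon_i^2-1).$$

Apply Theorem 4 with $L=4\ell^8$ to the error in (14) and to $h_{\ge6}$. For $\Gamma$ large, with probability at least $1-Ce^{-L}$,

$$U(f_j-f_l)=\kappa\rho(T_j^2-T_l^2)+\frac{V_j-V_l}{\sqrt n}+o(\kappa)\Big(\frac1M+\frac1{\sqrt n}\Big).\tag{15}$$

By hypercontractivity, $V_j,V_l\prec\theta$ with the same probability.

**E.2. Weak signals.** Let $j\in S$ satisfy $\sqrt n|\beta_j|\le\ell^4$. Apply E.1 under $P^j$, whose null vote probability is $\theta(1+o(1))$. On the full sample,

$$E^j(dP/dP^j)^2=(1-2\beta_j^2)^{-n/2}\le e^{2\ell^8}.$$

By Cauchy–Schwarz, (15) and the bounds on $V_j,V_l$ also hold under $P$, outside an event of probability $Ce^{-\ell^8}$. Here $\varepsilon$ is replaced by $\varepsilon+\beta_jx_j$, and $\kappa,\kappa'$ are those of $P^j$. We may take a union bound over all pairs $(j,l)$.

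In case (i), $n^{-1/2}\le\ell^{-\Gamma}/M$. Hence

$$U(f_j-f_l)=\kappa\rho\{T_j^2-T_l^2+o(1)\}.$$

As in D.4, with probability tending to one, every $|T_j|$ is at least $(1+\delta/2)\sqrt{2\log p}$ and every $|T_l|$ is at most $(1+o(1))\sqrt{2\log p}$. So every weak signal outranks every null.

In case (ii), choose $j\in S$ with $|\beta_j|\le\ell/\sqrt n$, and fix $k$ nulls. Now $1/M\le\ell^{-\Gamma}/\sqrt n$, so

$$\sqrt n\,U(f_j-f_l)=V_j-V_l+o_P(\kappa).$$

Changing $\varepsilon+\beta_jx_j$ back to $\varepsilon$ alters each $V$ by $\kappa\,O_P(|\beta_j|+\sqrt n\beta_j^2)=o_P(\kappa)$. The resulting $k+1$ variables are uncorrelated and have a common variance of at least $c\kappa^2$. Their standardized summands have bounded fourth moments.

By the multivariate central limit theorem, $j$ outranks these $k$ nulls with probability tending to $1/(k+1)$. Since $k$ is arbitrary, part (ii) follows.

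It remains to treat larger signals in case (i). For these we take $L\asymp\ell$.

**E.3. Intermediate signals.** Let $\ell^4/\sqrt M<b=b_j\le\ell^{-3}$, and put $h=f_j-f_l$. Denote the noise under $P^j$ by $\xi$, and define $W_j$ using $\xi$. Taylor expansion and Lemma 3(a) give

$$1/\Lambda=1+\beta_jx_j^T\xi+\tfrac12\beta_j^2(W_j+\|\xi\|^2-N)+O_{L^\ell}(b^3\ell^{3/2}).$$

By parity and antisymmetry, $h$ is orthogonal under $P^j$ to $1$, $x_j^T\xi$ and $\|\xi\|^2$. Then (14) and (5) give

$$Eh=(1+o(1))\kappa b^2\ge c\theta b^2/\ell.$$

By E.1 and Lemma 3(c), under $P$ we have $\|h_2\|_2\le C\theta(\ell/\sqrt N+b\ell^{3/2})$. In case (i), $\Delta\le2/M$. Theorem 4 therefore yields

$$|U(h)-Eh|\le C\theta\big(b\ell^{5/2}/\sqrt M+\ell^4/M\big)=o(\theta b^2/\ell).$$

So $j$ outranks every null.

**E.4. Strong signals.** Let $b_j>\ell^{-3}$, and take $\beta_j>0$. Put $\mu=\min(1,cb_j/\sqrt\ell)$, so that $\mu\le\mu_j$ and $\mu^2\ge c\ell^{-7}$.

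Suppose first that $\beta_j\le1/\ell$. By Lemma 1 and $2\le t_j\le C\sqrt\ell$, the conditional selection probability is at least

$$2\Phi(-\sigma_jt_j)\,e^{-\mu^2/2}\cosh(2\mu)\ge g_j(1-C\beta_j^2\ell)(1+\mu^2/2)\ge g_j(1+\mu^2/4).$$

The last step uses $\beta_j^2\ell=o(\mu^2)$. If instead $\beta_j>1/\ell$, then $\mu_j\ge\sigma_jt_j$. The conditional probability is then at least $1/2$, and the same lower bound holds.

Thus $\theta_j\ge(1+\mu^2/4)Eg_j$, while (12) gives $\theta\le Eg_j+\vartheta(\theta_j+\theta)$. It follows that

$$\theta_j-\theta\ge c\ell^{-7}\theta_j.$$

By Theorem 4(b), both frequencies are within $C\theta_j\ell^2/\sqrt M$ of their means. For $\Gamma$ large this is negligible compared with the gap, and part (i) follows. ∎

### F. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* A row $\tilde x$ of $\tilde X$ has covariance $I$, and $\operatorname{Cov}(x,\tilde x)=\zeta I$. Hence $x-\zeta\tilde x$ is independent of $\tilde x$ and has covariance $\Sigma-\zeta^2I$. Given the pilot,

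$$\tilde Y=\tilde X(\zeta\beta^*)+\{(X-\zeta\tilde X)(\beta^*-\tilde\beta)+\varepsilon\}$$

is an instance of (1) with identity covariance.

The Lasso bounds of [4], combined with the Gaussian restricted eigenvalue inequality of [17], give

$$\|\Sigma^{1/2}(\tilde\beta-\beta^*)\|^2=O_P(\sigma^2s\ell/N)=o_P(\sigma^2).$$

So the new noise variance is $\sigma^2(1+o_P(1))$, and the new sample size is $n(1-o(1))$. The proof of Theorem 2 is unaffected by these factors. ∎

*Proposition 1.* The first and third claims follow from $\theta=E[2\Phi(-\nu/\|u^l\|)]$ and Lemma 2.

For the second claim, the singular value bound used in Lemma 2 gives $\|u\|\le3$ with probability tending to one. The Lasso residual then has norm $N\lambda\|u\|\le0.3\sqrt N$.

Let $k=\lfloor cN/\ell\rfloor$. Given $X$, the squared distance from $y$ to the span of any $k$ columns stochastically dominates $\chi^2_{N-k}$. For small $c$, a union bound over at most $p^k$ spans shows that all these distances exceed $\sqrt N/2$ with probability tending to one. The Lasso must then select more than $k$ variables, so

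$$\sum_j\theta_j\ge cN/\ell.$$

Indices with $\ell b_j^2>1$ contribute at most $s_*=o(N/\ell)$ to this sum. Every other index contributes at most $C\theta$, by Lemma 3(b). Hence $\theta\ge cN/(p\ell)$. ∎

## References

[1] F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*, 2008.

[2] H. Battey, J. Fan, H. Liu, J. Lu and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46, 2018.

[3] A. Beinrucker, Ü. Dogan and G. Blanchard. Extensions of stability selection using subsamples of observations and covariates. *Stat. Comput.* 26, 2016.

[4] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

[5] J. Bradic. Efficient support recovery via weighted maximum-contrast subagging. arXiv:1306.3494. We refer to the version with this title; a later version is titled *Randomized maximum-contrast selection: subagging for large-scale regression*.

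[6] C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46, 2018.

[7] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.

[8] R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

[9] C. Genovese, J. Jin, L. Wasserman and Z. Yao. A comparison of the Lasso and marginal regression. *J. Mach. Learn. Res.* 13, 2012.

[10] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46, 2018.

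[14] J. Lee, Q. Liu, Y. Sun and J. Taylor. Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18, 2017.

[15] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B* 72, 2010.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2010.

[18] D. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

[19] R. Shah and R. Samworth. Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75, 2013.

[20] Q. Sun and O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

[21] R. J. Tibshirani. The Lasso problem and uniqueness. *Electron. J. Stat.* 7, 2013.

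[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[23] X. Wang, P. Peng and D. Dunson. Median selection subset aggregation for parallel inference. *NIPS*, 2014.
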